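# Approximating the necessary communication: A Θ(√(n/log n)) threshold for link addition in sequential cooperative tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-down cooperative control, a global task automaton is projected onto the event sets of the agents, and communication links are added when the projections fail to reproduce the task. Karimadini and Lin proposed a greedy rule for enforcing their first two decomposability conditions, $DC1$ and $DC2$, and stated that it adds the fewest links. This paper shows that the rule can exceed the minimum by an unbounded factor, already for two agents, and determines how close to the minimum an efficient method can come. For each fixed number $n$ of agents, a polynomial-time algorithm enforces $DC1$ and $DC2$ on any deterministic task with $O(\sqrt{n/\log n})$ times the minimum number of added links. For every sufficiently large fixed $n$, improving this ratio by more than a constant factor is NP-hard. The lower bound holds for sequential tasks, for which the two conditions are equivalent to decomposability, so the threshold applies to the whole link addition problem on these tasks. It is also shown that the exact minimum is computable in polynomial time for two agents and NP-hard to compute for three or more, and that ratio $2$ is achievable for any number of agents when all violating events are private.

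## I. INTRODUCTION

A team of agents can carry out a common task only if its members exchange enough information. In the top-down approach of Karimadini and Lin, the task is a deterministic automaton and each agent receives its projection onto a local event set. The task is decomposable when the parallel composition of the projections is bisimilar to it. The conditions $DC1$–$DC4$ for decomposability were introduced in [2], [3], and the loss of links was studied in [4]. The design question, namely which links should be added to an undecomposable task, was raised in [1].

The starting point of [1] is the *violating graph*. Its edges are the pairs of events whose order or selection matters, although no agent knows both. Every edge must be removed by giving its two events to a common agent. Algorithm 1 of [1] repeatedly adds the link that removes the most edges, and Lemma 4 of [1] states that this uses the fewest links. That statement also underlies the optimality claims in Lemma 7 and Theorem 1 of [1]. We give a counterexample with two agents and seven events. This reopens the question of how few links an efficient method can guarantee.

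Related alphabet extension problems have been studied in supervisory control. Komenda, Masopust and van Schuppen gave a polynomial algorithm that extends a coordinator alphabet until a language is conditionally decomposable [5], and proved that finding a smallest extension is NP-hard [6]. There, a selected event is given to all agents, whereas in [1] every pair of an event and a receiver is counted. Approximation of sensor selection was considered in [7]. In approximation theory, Kumar et al. [8] showed under the Unique Games Conjecture that a linear program gives the best ratio for strict monotone constraint problems. Our relaxation is in that spirit, but their general theorem does not evaluate the ratio. For the problem of [1], broadcasting the events of a maximal matching gives ratio $2(n-1)$, and we know of no earlier ratio that is sublinear in $n$ and independent of the task.

This paper determines the best ratio up to a constant factor. For fixed $n$, we enforce $DC1$ and $DC2$ in polynomial time within $O(\sqrt{n/\log n})$ of the minimum. For every sufficiently large fixed $n$, we prove a matching lower bound, assuming only $\mathrm P\ne\mathrm{NP}$. The hard tasks are single sequences of events. For such tasks, and for single cycles like the conveyor task of [1], $DC1$ and $DC2$ are all that decomposability requires. For other tasks, our algorithm does not address $DC3$ and $DC4$.

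The upper bound combines a random ordering of the agents with the set-pair inequality of Bollobás [9]. The lower bound combines a covering lemma, proved here, with the 2-to-1 Games Theorem [14]–[16]. Its use of biased long codes and Friedgut's theorem follows Dinur and Safra [10] and Khot and Regev [11].

Section II fixes the notation and states the problem. Section III presents the examples, the algorithm and the lower bound. Section IV concludes, and the lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Definitions and notations

A task is an accessible deterministic automaton $A_S=(Q,q_0,E,\delta)$ with a partial transition map. We write $\delta(q,w)!$ when the string $w$ is defined from $q$. The agents $[n]=\{1,\dots,n\}$ have local event sets $E_1,\dots,E_n$ with union $E$, and $loc(e)=\{i: e\in E_i\}$. An event is *private* if $|loc(e)|=1$.

The projection $P_i(A_S)$ merges the states joined by transitions outside $E_i$ and retains the transitions in $E_i$. The class of $q$ is denoted by $[q]_i$. In the parallel composition, an event $e$ is executed jointly by the agents in $loc(e)$, while the others stay in place. The task is *decomposable* if $\|_{i=1}^nP_i(A_S)$ is bisimilar to $A_S$.

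**Definition 1** (Violating graph [1]). Distinct events $e,f$ *conflict* if, at some state $q$, either

- both are enabled, but not both of $\delta(q,ef)$ and $\delta(q,fe)$ are defined; or
- for some string $w$, exactly one of $\delta(q,efw)$ and $\delta(q,few)$ is defined.

The *violating graph* $G$ has an edge $\{e,f\}$ when $e,f$ conflict and $loc(e)\cap loc(f)=\emptyset$. Its vertex set $W$ consists of the events on these edges, called *violating events*.

The conditions $DC1$ and $DC2$ together say that $G$ has no edge, and they are necessary for decomposability. Conflicts do not depend on the local event sets, so adding links never creates an edge. The graph is computable in polynomial time by testing states for language equivalence.

A *transversal* of a family of sets is a set that meets every member. We use $\ln$ for the natural logarithm and $h$ for the binary entropy function.

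### B. Problem formulation

**Definition 2** (Repair). A *repair* assigns a set $S_e\subseteq[n]$ to each $e\in W$ so that
$$(loc(e)\cup S_e)\cap(loc(f)\cup S_f)\neq\emptyset\quad\text{for every edge }\{e,f\}\text{ of }G .$$
Its cost is the number of links $\sum_e|S_e|$. The least cost is denoted by $\mathrm{OPT}$.

**Problem 1.** Given $A_S$ and $E_1,\dots,E_n$, find a repair whose cost is as close to $\mathrm{OPT}$ as possible.

This is the problem addressed by Lemma 4 of [1]. Call a task *sequential* if its transition graph is a single directed path starting at $q_0$ or a single directed cycle. For these tasks, Problem 1 is the entire link addition problem.

**Lemma 1.**

1. A sequential task is decomposable if and only if its violating graph has no edge. Hence $\mathrm{OPT}$ is the least number of added links that make it decomposable.
2. Let $H$ be a graph without isolated vertices, whose vertices have nonempty location sets in $[n]$ that are disjoint along each edge. Then $H$ is the violating graph of a single-path task, constructible in polynomial time.

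*Proof.* See the Appendix. ∎

## III. APPROXIMATE TASK AUTOMATON DECOMPOSABILIZATION

### A. Motivating Examples

For two agents, the greedy rule of [1] repeatedly shares an event of maximum valency in the remaining graph.

**Example 1.** Let $E_1=\{a,a_1,a_2,a_3\}$ and $E_2=\{b_1,b_2,b_3\}$, and let the task be the path labelled
$$a_1\,b_1\,a\,b_2\,a_2\,b_2\,a\,b_3\,a_3 .$$
The edges of $G$ are $\{a,b_j\}$ and $\{b_j,a_j\}$ for $j=1,2,3$. The greedy rule first shares $a$, the only event of valency three. Three disjoint edges remain, so it uses four links. Sharing $b_1,b_2,b_3$ uses three.

By Lemma 1, both choices make the task decomposable. Thus Lemma 4 of [1] and the optimality clause of its Theorem 1 fail. The proof in [1] compares the $k$-th greedy step with the $k$-th step of another solution, although these steps act on different remaining graphs.

**Example 2.** The classical bad instance for greedy covering [17] makes the loss unbounded. Give agent 1 a set of $M$ private events. For each $d=2,\dots,M$, choose $\lfloor M/d\rfloor$ disjoint $d$-subsets of these events. For each subset, create a private event of agent 2 adjacent to its members. Realize this graph by Lemma 1.

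While $d$ is the largest level still present, the events of agent 1 have valency at most $d-1$. The greedy rule therefore selects an event of level $d$, however ties are broken. It uses $\sum_{d=2}^M\lfloor M/d\rfloor\ge M(\ln M-2)$ links, whereas $\mathrm{OPT}\le M$.

The next lemma shows when the greedy rule can be replaced by an efficient exact method.

**Lemma 2.** For $n=2$, an optimal repair can be found in polynomial time. For every fixed $n\geq3$, computing $\mathrm{OPT}$ is NP-hard, even for single-path tasks.

*Proof.* See the Appendix. ∎

### B. Enforcing $DC1$ and $DC2$ by rounding

An edge can be removed by sending both of its events to a third agent. Our algorithms use agent 1 as a meeting place for this purpose.

**Definition 3** (Completion). Let $C\subseteq W$ be a set of *active* events. For $e\in W$, let $R_e$ be a minimum transversal of
$$\{loc(f): f\text{ is an inactive neighbour of }e\}.$$
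The *completion* of $C$ takes $S_e=R_e\cup\{1\}$ for $e\in C$, and $S_e=R_e$ otherwise.

The completion is a repair. Two active events meet at agent 1, and if $f$ is an inactive neighbour of $e$, then $R_e$ meets $loc(f)$. Its cost is at most $|C|+\sum_e|R_e|$. It remains to choose $C$, and for private events a common threshold suffices.

**Lemma 3.** If all violating events are private, a repair of cost at most $2\,\mathrm{OPT}$ can be found in time polynomial in the size of the task and in $n$.

*Proof.* See the Appendix. ∎

In general, we relax $S_e$ to a probability distribution $\mu_e$ on the subsets of $[n]$. Put
$$z_e=1-\mu_e(\emptyset),\qquad X_e=\sum_S|S|\,\mu_e(S),$$
so that $z_e\le X_e$. Consider the linear program that minimizes $\sum_{e\in W}X_e$ subject to
$$\mu_e\{S: S\cap loc(f)=\emptyset\}\le z_f\quad\text{for every ordered pair }(e,f)\text{ of neighbours}.\tag{1}$$
In a repair, $S_f=\emptyset$ forces $S_e$ to meet $loc(f)$. Hence every repair satisfies (1), and the optimum of the program is at most $\mathrm{OPT}$.

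The following lemma turns a random set that usually meets each member of a family into one small set that meets all of them. Its bound does not depend on the number of members.

**Lemma 4.** Let $k,\ell$ be positive integers and $s=k\ell$. Let $S$ be a random subset of $[n]$ with $|S|\le k$. If every member $T$ of a family $\mathcal T$ of subsets of $[n]$ satisfies
$$\Pr[S\cap T=\emptyset]^{\ell}<\exp\bigl(-2\sqrt{s|T|}\bigr),$$
then $\mathcal T$ has a transversal of size at most $s$.

*Proof.* See the Appendix. ∎

Let $\ell_n$ be the least positive integer with $\ell_n^2\ln\ell_n\ge n$. Then $\ell_n\geq2$ and $\ell_n=(1+o(1))\sqrt{2n/\ln n}$.

**Algorithm 1.**

1. Form $G$ and solve the linear program (1).
2. For an ordering of the agents, let $\tau_f$ be the number of agents that precede the first member of $loc(f)$. Declare $f$ active if
$$2\ell_n z_f\ \ge\ \bigl(1-|loc(f)|/n\bigr)^{\tau_f}.\tag{2}$$
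3. Compute the completion of the active set.
4. Repeat Steps 2 and 3 for all orderings, and return the cheapest repair.

**Lemma 5.** Algorithm 1 returns a repair of cost at most $6\ell_n\,\mathrm{OPT}$. Its running time is $n!\,2^{O(n)}$ times a polynomial in the size of the task.

*Proof.* See the Appendix. ∎

### C. Limits of efficient link addition

For the lower bound, put $N=n-1$ and
$$t=\lceil\sqrt{N\ln N}\,\rceil,\qquad s=\lfloor t/50\rfloor,\qquad k=\lceil15\ln N\rceil,\qquad p=N^{-4}.\tag{3}$$
Let $\mathcal K$ be the family of $t$-subsets of $[N]$. Call $B,T\in\mathcal K$ *close* if $|B\cap T|\ge t/4$.

If $B$ and $T$ are close, then $k$ independent uniform elements of $B$ all miss $T$ with probability at most $(3/4)^k$, which is at most $p/2$ for large $N$. Thus $k$ random links serve almost every set close to $B$. In contrast, serving all of them takes more than $s$ links for at least half of the sets $B$, even after a small family of exceptions has been chosen in advance.

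**Lemma 6.** Let $N$ be sufficiently large, and let $\mathcal G\subseteq\mathcal K$ satisfy $|\mathcal G|\ge(1-1/N)|\mathcal K|$. Then, for at least half of the sets $B\in\mathcal K$, the family $\{T\in\mathcal G: T\text{ is close to }B\}$ has no transversal of size at most $s$.

*Proof.* See the Appendix. ∎

The next lemma converts the difference between $k$ and $s$ into a computational gap.

**Lemma 7.** For every sufficiently large fixed $n$, the following is NP-hard. Given a single-path task with $n$ agents and a positive integer $K$, distinguish $\mathrm{OPT}\le K(k+3)$ from $\mathrm{OPT}>Ks/8$.

*Proof.* See the Appendix. ∎

### D. The approximation threshold

The two bounds combine into the answer to Problem 1.

**Theorem 1.** There is an $n_0$ such that the following hold for every fixed $n\ge n_0$.

1. For every deterministic task with $n$ agents, $DC1$ and $DC2$ can be enforced in polynomial time with at most $9\sqrt{n/\ln n}\cdot\mathrm{OPT}$ added links.
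2. Approximating $\mathrm{OPT}$ within $10^{-4}\sqrt{n/\ln n}$ is NP-hard, even for single-path tasks.

Consequently, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for making a sequential task decomposable by adding links is $\Theta(\sqrt{n/\log n})$.

*Proof.* Part 1 follows from Lemma 5, since $6\sqrt2<9$. By (3), the gap in Lemma 7 is
$$\frac{s}{8(k+3)}=\Bigl(\frac1{6000}+o(1)\Bigr)\sqrt{\frac n{\ln n}},$$
which gives Part 2. The last statement follows from Lemma 1. ∎

**Remark 1.** For any deterministic task, $\mathrm{OPT}$ is a lower bound on the number of added links needed for decomposability. Whenever the output of Algorithm 1 is decomposable, it is therefore within $6\ell_n$ of the best solution by link addition. This is a valid replacement for the optimality clause in Theorem 1 of [1].

**Remark 2.** The procedures of [1] may also delete links. The lower bound on the number of additions remains true even if deletions are free.

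To see this, take a hard task with $m$ events, including the event $c$ common to all agents from the proof of Lemma 1. Give each agent $i$ a set of $nm$ new private events. For every such event $g$ and every old event $f\in E_i$, append $c\,f\,g$ to the path. The violating graph is unchanged. A decomposing distribution that removes an old event $f$ from $E_i$ must add a link for each of the $nm$ events $g$, and $nm\geq\mathrm{OPT}$. One that removes no old link contains a repair. The least number of additions is therefore still $\mathrm{OPT}$.

## IV. CONCLUSIONS

The greedy treatment of the violating graph in [1] is not optimal, and for three or more agents no polynomial-time exact replacement exists unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the best ratio for a large fixed team has order $\sqrt{n/\log n}$. This holds for enforcing $DC1$ and $DC2$ on deterministic tasks, and for full decomposability of sequential tasks.

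The growth with $n$ is caused by events that several agents already know, since private events admit ratio $2$. The constants in Theorem 1 have not been optimized, and its lower bound is informative only for very large teams. The best constant for private events remains open.

## V. APPENDIX

### A. Proof of Lemma 1

In a sequential task, at most one event is enabled at each state. Hence two distinct events conflict exactly when they label consecutive transitions.

Suppose that $\{e,f\}$ is an edge, with $wef$ a string of the task. The composition contains every string of the task. Since $e$ and $f$ have no common agent, $wfe$ has the same projections as $wef$, so it also belongs to the composition. It is not a string of the task, which is therefore undecomposable.

Suppose now that there is no edge. In $P_i(A_S)$, the class $[q]_i$ has at most one outgoing transition, namely the first $E_i$-transition ahead of $q$. At the state $([q]_1,\dots,[q]_n)$ of the composition, the event enabled at $q$, if any, leads to the tuple of classes of the successor of $q$.

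Let $e$ be any other event. If $e$ does not occur ahead of $q$, every agent in $loc(e)$ blocks it. Otherwise, its first occurrence ahead of $q$ immediately follows an event $f\ne e$ that is also ahead of $q$. An agent knowing both events blocks $e$. Thus $q\mapsto([q]_1,\dots,[q]_n)$ defines a bisimulation.

For Part 2, take a new event $c$ with $loc(c)=[n]$, and concatenate the strings $c\,e\,f$ over all edges $\{e,f\}$ of $H$. The consecutive pairs without a common agent are exactly the edges of $H$. ∎

### B. Proof of Lemma 2

In every repair, the events with $S_e\ne\emptyset$ form a vertex cover of $G$. Suppose that, for each event, one agent knows all of its neighbours. Then any vertex cover gives a repair with one link per event, so $\mathrm{OPT}$ equals the vertex cover number.

For $n=2$ this condition holds and $G$ is bipartite. A minimum vertex cover is then found by bipartite matching.

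For $n\ge3$, take any graph without isolated vertices and give its vertices the location set $\{2,3\}$. Replace each edge by a path with eight interior vertices, whose location sets are, in order,
$$\{1\},\ \{2\},\ \{1,3\},\ \{2\},\ \{3\},\ \{1,2\},\ \{3\},\ \{1\}.$$
Adjacent sets are disjoint. The neighbours of an original vertex are known to agent 1. The neighbours of the interior vertices are known to agents $2,1,2,3,2,3,1,3$, respectively. Hence $\mathrm{OPT}$ is the vertex cover number of the subdivided graph.

Inserting two vertices into an edge raises the vertex cover number by exactly one [18]. So $\mathrm{OPT}$ exceeds the original vertex cover number by four times the number of original edges. Lemma 1 completes the reduction from vertex cover. ∎

### C. Proof of Lemma 3

Write $loc(f)=\{i_f\}$. Minimize $\sum_{e,i}x_{e,i}$ over nonnegative variables $x_{e,i},z_e$, subject to
$$z_e\le\sum_ix_{e,i}\quad\text{for all }e,\qquad x_{e,i_f}+z_f\ge1\quad\text{for all neighbours }e,f.$$
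A repair gives a feasible solution through the indicators of $i\in S_e$ and $S_e\ne\emptyset$. Thus the optimum is at most $\mathrm{OPT}$.

Choose $\theta$ uniformly in $(0,1/2)$, and declare $f$ active if $z_f\ge\theta$. In the completion, $i\in R_e$ implies $x_{e,i}>1-\theta$. Hence
$$\mathbb E|S_e|\le\min(1,2z_e)+\sum_i\max(0,2x_{e,i}-1)\le2\sum_ix_{e,i}.$$
For the last inequality, bound the first term by $2z_e$ if no $x_{e,i}$ exceeds $1/2$, and by $1$ otherwise. There are at most $|W|+1$ possible active sets, and all can be tried. ∎

### D. Proof of Lemma 4

The set-pair inequality [9] states that if finite sets $A_j,B_j$ satisfy $A_j\cap B_{j'}=\emptyset$ exactly when $j=j'$, then
$$\sum_j\binom{|A_j|+|B_j|}{|A_j|}^{-1}\le1 .$$

Suppose that $\mathcal T$ has no transversal of size at most $s$, and let $\mathcal T'$ be a minimal subfamily with this property. For each $T\in\mathcal T'$, some set of size at most $s$ meets all other members of $\mathcal T'$, and this set must miss $T$. Therefore
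$$\sum_{T\in\mathcal T'}\binom{s+|T|}{s}^{-1}\le1 .$$
Moreover,
$$\binom{s+|T|}{s}=\sum_j\binom sj\binom{|T|}j\le\Bigl(\sum_j\frac{(s|T|)^{j/2}}{j!}\Bigr)^2=\exp\bigl(2\sqrt{s|T|}\bigr).$$

The union of $\ell$ independent copies of $S$ has size at most $s$, so it always misses some member of $\mathcal T'$. A union bound gives
$$1\le\sum_{T\in\mathcal T'}\Pr[S\cap T=\emptyset]^\ell<\sum_{T\in\mathcal T'}\exp\bigl(-2\sqrt{s|T|}\bigr)\le1,$$
a contradiction. ∎

### E. Proof of Lemma 5

Write $\ell=\ell_n$ and choose the ordering uniformly at random.

*Active events.* A violating event $f$ has $0<|loc(f)|<n$. If $z_f=0$, it is never active. Otherwise, let $j\geq0$ be the least integer with $(1-|loc(f)|/n)^j\le2\ell z_f$. Then $f$ is active exactly when $\tau_f\ge j$, which has probability at most $(1-|loc(f)|/n)^j$. Thus
$$\Pr[f\text{ is active}]\le2\ell z_f\le2\ell X_f .\tag{4}$$

*Transversals.* We show that $|R_e|\le4\ell X_e$ for every ordering. This is clear if $e$ has no inactive neighbour. Otherwise, some neighbour $f$ has $z_f<1/(2\ell)$. By (1), $\mu_e(\emptyset)\le z_f$, so $X_e\ge z_e>1/2$.

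For this proof, put $k=\lfloor2X_e\rfloor\ge1$ and $s=k\ell$. By Markov's inequality, $\mu_e\{S:|S|\le k\}\ge1/2$. Let $S$ be drawn from $\mu_e$ conditioned on $|S|\le k$.

The first $\min(s,n)$ agents of the ordering meet $loc(f)$ whenever $\tau_f<s$. Consider an inactive neighbour $f$ with $\tau_f\ge s$, and put $T=loc(f)$. By (1) and the failure of (2),
$$\Pr[S\cap T=\emptyset]\le2z_f<\exp\Bigl(-\ln\ell-\frac{s|T|}n\Bigr)\le\exp\Bigl(-2\sqrt{\frac{s|T|\ln\ell}{n}}\Bigr)\le\exp\Bigl(-\frac{2\sqrt{s|T|}}{\ell}\Bigr).$$
The last two steps use the arithmetic–geometric mean inequality and $\ell^2\ln\ell\ge n$. By Lemma 4, these remaining location sets have a transversal of size at most $s$. Hence $|R_e|\le2s\le4\ell X_e$.

Together with (4), this bounds the expected cost by $6\ell\sum_eX_e\le6\ell\,\mathrm{OPT}$. The best ordering does at least as well. The linear program has $2^n|W|$ variables, and each $R_e$ is found by trying all subsets of $[n]$. This gives the running time. ∎

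### F. Proof of Lemma 6

Choose a uniformly random ordered pair $(B,B')$ of disjoint members of $\mathcal K$. Call the pair *trapped* if $B'\in\mathcal G$ and there is a witness $R\subseteq B$, with $|R|\le s$, such that no member of $\mathcal G$ contained in $(B\cup B')\setminus R$ is close to $B$.

Fix the union $Z=B\cup B'$ and a set $R\subseteq Z$. Suppose that $(B_1,B_1')$ and $(B_2,B_2')$ both have union $Z$ and are trapped with witness $R$. Then $B_2'\in\mathcal G$ and $B_2'\subseteq Z\setminus R$, so
$$|B_2'\setminus B_1'|=|B_2'\cap B_1|<t/4 .$$
Hence $R$ is a witness for at most $\sum_{j\le t/4}\binom tj^2\le2^{2th(1/4)}$ pairs with union $Z$.

There are at most $2^{2th(1/100)}$ choices of $R$, and $h(1/4)+h(1/100)<0.9$. For large $N$, the probability of being trapped is therefore at most
$$2^{1.8t}\Big/\binom{2t}t\le(2t+1)2^{-t/5}\le1/N .$$

Call a pair *bad* if it is trapped or $B'\notin\mathcal G$. This has probability at most $2/N$. For at least half of the sets $B$, its conditional probability given $B$ is at most $4/N$.

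Fix such a $B$ and any $R\subseteq[N]$ with $|R|\le s$. By (3),
$$\Pr[B'\cap R=\emptyset\mid B]\ge\Bigl(1-\frac s{N-2t}\Bigr)^t=N^{-1/50+o(1)}>4/N .$$
So some $B'$ disjoint from $R$ forms a pair with $B$ that is not bad. Since $R\cap B$ is not a witness for this pair, there is a $T\in\mathcal G$ close to $B$ with $T\subseteq(B\cup B')\setminus(R\cap B)$. This $T$ misses $R$, so $R$ is not a transversal. ∎

### G. Proof of Lemma 7

We first state the external results that are used.

A *2-to-1 game* is a rational probability distribution on finitely many constraints $(u,v,\pi)$. Here $u\in U$ and $v\in V$, for disjoint sets $U,V$, and $\pi:\Sigma\to\Gamma$ has at most two preimages of each element. A labelling $\phi$ maps $U$ to $\Sigma$ and $V$ to $\Gamma$, and satisfies the constraint if $\pi(\phi(u))=\phi(v)$. The value of the game is the largest probability of satisfying a random constraint.

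**2-to-1 Games Theorem** [14]–[16]. For every $\zeta>0$, there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

Let $\beta_\rho$ be the distribution on subsets $y\subseteq\Gamma$ that includes each element independently with probability $\rho$. The *total influence* of a family $\mathcal P\subseteq2^\Gamma$ is the sum, over $\gamma\in\Gamma$, of the $\beta_\rho$-probability that toggling $\gamma$ changes membership in $\mathcal P$.

**Margulis–Russo formula** [13]. For an upward closed $\mathcal P$, the total influence equals $d\beta_\rho(\mathcal P)/d\rho$.

**Friedgut's theorem** [12], [13]. For all $p\in(0,1/2]$ and $I,\epsilon>0$, there is an integer $j$, independent of $\Gamma$, with the following property. If $\rho\in[p,1/2]$ and $\mathcal P$ has total influence at most $I$ under $\beta_\rho$, then $\beta_\rho(\mathcal P\triangle\mathcal Q)\le\epsilon$ for some family $\mathcal Q$ whose membership depends only on $y\cap J$, where $|J|\le j$.

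The last two results have the following consequence, of the kind used in [10], [11].

**Lemma 8.** For $0<p\le1/4$ and $0<\eta\le1$, there is an integer $j_0\ge1$, independent of $\Gamma$, with the following property. For every upward closed $\mathcal P\subseteq2^\Gamma$ with $\beta_{2p}(\mathcal P)\le1/2$, there is a $J\subseteq\Gamma$ such that
$$|J|\le j_0\qquad\text{and}\qquad\beta_p(\mathcal P\mid y\cap J=\emptyset)\le\eta .$$

*Proof.* By the mean value theorem, the total influence is at most $1/p$ at some $\rho\in[p,2p]$. Take $\mathcal Q$ and $J$ from Friedgut's theorem with $\epsilon=\eta/4$. Since $\beta_\rho(\mathcal P)\le1/2$, we have $\beta_\rho(\mathcal Q^c)\ge1/4$, and so $\beta_\rho(\mathcal P\mid\mathcal Q^c)\le\eta$. Hence some $J'\subseteq J$ has $\beta_\rho(\mathcal P\mid y\cap J=J')\le\eta$. As $\mathcal P$ is upward closed, replacing $J'$ by $\emptyset$ and $\rho$ by $p$ cannot increase this probability. ∎

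We now prove Lemma 7 with the parameters (3). Put $\eta=2^{-N-2}$, take $j_0$ from Lemma 8, and set
$$j_1=2^Nj_0,\qquad D=2^{j_0+1}\eta^{-2},\qquad\zeta=\frac1{4ND^2j_1^2}.$$
Take a 2-to-1 game for this $\zeta$. All these parameters, as well as $\Sigma$ and $\Gamma$, depend only on $n$. We first build a graph with positive event weights $\omega(e)$, in which a repair costs $\sum_e\omega(e)|S_e|$.

**1) Construction.** A random *star* $\sigma$ is obtained by drawing $u$ from its marginal distribution, and then drawing $D$ independent constraints $(u,v_a,\pi_a)$, $a=1,\dots,D$, conditioned on $u$. Only stars and vertices of positive probability are used. There are two kinds of events.

- A *selector* is a triple $(\sigma,B,x)$, where $B\in\mathcal K$ and $x:\Sigma\to B^k$. Its location set is $\{n\}$. Its weight is its probability when $\sigma$ is a random star and $B$ and $x$ are uniform.
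- A *tester* is a triple $(v,T,y)$, where $v\in V$, $T\in\mathcal K$ and $y\subseteq\Gamma$. Its location set is $T$. Its weight is $\Pr[v]\,\beta_{2p}(y)/(2p|\mathcal K|)$, where $\Pr[v]$ is the marginal probability of $v$.

For a selector $(\sigma,B,x)$, an index $a$ and a set $T$, define
$$Y_{a,T}(x)=\pi_a\bigl(\{\alpha\in\Sigma: x(\alpha)\text{ has no entry in }T\}\bigr).$$
Join the selector to the tester $(v_a,T,y)$ whenever $T$ is close to $B$ and $y\supseteq Y_{a,T}(x)$. Adjacent events have disjoint location sets, and the graph has polynomial size.

**2) Games of value at least $1-\zeta$.** Let $\phi$ be a labelling of this value. Send the tester $(v,T,y)$ to agent $n$ if $\phi(v)\in y$. This has total cost $2p/(2p)=1$.

If $\phi$ satisfies all constraints of $\sigma$, send the selector $(\sigma,B,x)$ to the entries of $x(\phi(u))$. Otherwise, send it to all of $[N]$. The selectors cost at most $k+D\zeta N\le k+1$.

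Consider an edge whose selector has not been sent to any agent of $T$. Then all constraints of its star are satisfied, and $x(\phi(u))$ has no entry in $T$. Hence $\phi(v_a)\in Y_{a,T}(x)\subseteq y$, and the two events meet at agent $n$. We have obtained a repair of cost at most $k+2$.

**3) Games of value at most $\zeta$.** Suppose that some repair costs at most $s/8$. Define the upward closed families
$$\mathcal P_{v,T}=\{y: S_{(v,T,y')}\ne\emptyset\text{ for all }y'\supseteq y\}.$$
Call $(v,T)$ *cheap* if $\beta_{2p}(\mathcal P_{v,T})\le1/2$. By the choice of tester weights, for random $v$ and uniform $T$,
$$\Pr[(v,T)\text{ is not cheap}]\le4p\cdot s/8\le N^{-3}.\tag{5}$$

For each cheap pair, take $J_{v,T}$ from Lemma 8. Let $J_v$ be the union of these sets over $T$, so that $|J_v|\le j_1$. For a star $\sigma$, put
$$\mathcal G_\sigma=\{T\in\mathcal K:(v_a,T)\text{ is cheap for at least }D/2\text{ indices }a\}.$$
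Call $\sigma$ *good* if

- (i) the sets $\pi_a^{-1}(J_{v_a})$, $a=1,\dots,D$, are pairwise disjoint, and
- (ii) $|\mathcal G_\sigma|\ge(1-1/N)|\mathcal K|$.

*At least half of the stars, by probability, are good.* Let $\lambda$ be the probability that the sets in (i) intersect for two given distinct indices. Label each $v$ by a uniform element of $J_v$. Independently, for each $u$, draw a constraint $(u,v',\pi')$ conditioned on $u$, and label $u$ by a uniform element of $\pi'^{-1}(J_{v'})$. Use an arbitrary label when the relevant set is empty.

This labelling has expected value at least $\lambda/(2j_1^2)$, so $\lambda\le2j_1^2\zeta$. Thus (i) fails with probability at most $D^2j_1^2\zeta\le1/4$. By (5) and two applications of Markov's inequality, (ii) fails with probability at most $2N^{-2}\le1/4$. This proves the claim.

*Selectors of good stars rarely miss a set of $\mathcal G_\sigma$ close to $B$.* Fix a good star $\sigma$, a set $B\in\mathcal K$, and a set $T\in\mathcal G_\sigma$ close to $B$. For uniform $x$, let $F$ be the event that $S_{(\sigma,B,x)}\cap T=\emptyset$. We claim that
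$$\Pr[F]\le2\eta .\tag{6}$$

If $F$ occurs, every neighbouring tester with location set $T$ must receive a link. Consequently $Y_{a,T}(x)\in\mathcal P_{v_a,T}$ for all $a$.

Let $\mathcal I$ be the set of indices $a$ for which $(v_a,T)$ is cheap, so $|\mathcal I|\geq D/2$. For $a\in\mathcal I$, let $Z_a$ be the event that $Y_{a,T}(x)\cap J_{v_a,T}=\emptyset$. The fibres of $\pi_a$ are disjoint and have size at most two. Hence the elements of $\Gamma$ belong to $Y_{a,T}(x)$ independently, each with probability at most $2(3/4)^k\le p$. By Lemma 8 and upward closure,
$$\Pr[Z_a]\ge2^{-j_0},\qquad\Pr[F\mid Z_a]\le\eta .$$

The event $Z_a$ depends only on the restriction of $x$ to $\pi_a^{-1}(J_{v_a})$. By (i), these events are independent. The random variable
$$g=\frac1{|\mathcal I|}\sum_{a\in\mathcal I}\frac{\mathbf 1_{Z_a}}{\Pr[Z_a]}$$
therefore has mean $1$ and variance at most $2^{j_0+1}/D=\eta^2$. It follows that
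$$\Pr[F]\le\mathbb E[\mathbf 1_Fg]+\mathbb E|g-1|\le2\eta,$$
which is (6).

*The selectors cost more than $s/8$.* There are at most $2^N$ sets $T$. By (6), for every good $\sigma$ and every $B$, at least half of the maps $x$ make $S_{(\sigma,B,x)}$ a transversal of $\{T\in\mathcal G_\sigma:T\text{ is close to }B\}$. By (ii) and Lemma 6, for at least half of the sets $B$, such a transversal has at least $s+1$ elements. The selectors thus cost at least
$$\tfrac12\cdot\tfrac12\cdot\tfrac12\,(s+1)>s/8,$$
a contradiction.

**4) Removing the weights.** Let the weighted graph have $m_0$ events and optimum $\mathrm{OPT}_\omega$, and put $K=nm_0$. Replace each event $e$ by $\lceil K\omega(e)\rceil$ copies with the same location set. Join all copies of adjacent events. Since the weights are at most $1/(2p)$, the size remains polynomial.

A weighted repair can be applied to all copies. Conversely, keeping a cheapest copy of each event turns a repair of the new graph into a weighted repair. Hence
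$$K\,\mathrm{OPT}_\omega\le\mathrm{OPT}\le K\,\mathrm{OPT}_\omega+nm_0=K(\mathrm{OPT}_\omega+1).$$
The two cases of the game give $\mathrm{OPT}\le K(k+3)$ and $\mathrm{OPT}>Ks/8$, respectively. Finally, discard isolated events and realize the graph as a single-path task by Lemma 1. ∎
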